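\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fr}{\operatorname{bd}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\graph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mop}{\operatorname{mid}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Pert}{\mathcal F}
\newcommand{\der}{{\rm D}}
\newcommand{\Coneone}{{\rm C}^{1,1}}
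\newcommand{\UCtwo}{{\rm UC}_2}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{\bf A necessary and sufficient condition for perturbed convex
multifunctions to map small balls onto convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a closed convex multifunction between arbitrary Banach spaces and
let $A$ be a bounded linear operator. A condition on $A+G$, called midpoint
openness, is shown to ensure that $f+G$ maps small balls around a given point
onto closed convex sets, for every $\Coneone$ mapping $f$ with derivative $A$
at that point. Apart from a trivial one-dimensional case, the condition is also
necessary, and the associated modulus gives, up to absolute constants, the
smallest second order perturbation that destroys convexity. This contains
Uderzo's set-valued version of the Polyak convexity principle, shows that its
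closedness hypothesis is superfluous, and covers multifunctions that are not
metrically regular or not upper semicontinuous. The condition is made explicit
for convex processes, and an application to set-valued optimization is given.
\end{abstract}

\noindent{\bf Keywords:} convex multifunction, Polyak convexity principle,
midpoint openness, metric regularity, convex process, set-valued optimization.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 49J53, 52A05, 90C48.

\section{Introduction}

A nonconvex optimization problem retains much of convex duality theory when the
set of its attainable values is convex. This is one reason to ask which
nonlinear transformations preserve the convexity of a set. The basic local
answer is the Polyak convexity principle \cite{Poly01}: a $\Coneone$ mapping
between Hilbert spaces maps small balls onto convex sets, provided that its
derivative at their center is onto. The principle was extended to Banach spaces
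with a second order modulus of convexity in \cite{BBPP12,Uder13}, and to more
general sets than balls in \cite{BoEmKo04,Ivan20,Uder17}. Criteria for a given
diffeomorphism are found in \cite{Reis07}, and quadratic mappings are studied
in \cite{Dyma14,Dyma16}.

The starting point of this paper is the set-valued principle of Uderzo
\cite[Theorem 3.1]{Uder15}. It concerns the sum $F=f+G$ of a $\Coneone$ mapping
and a closed convex multifunction, on a space with a second order modulus of
convexity, near an interior point $x_0$ of the domain of $G$. It yields the
convexity of the images of small balls under three further hypotheses: $G$ is
upper semicontinuous at $x_0$; $G$ is metrically regular uniformly over
$G(x_0)$, with modulus less than $\|\der f(x_0)\|^{-1}$; and the images are
already known to be closed. Later, Ledyaev \cite{Ledy19} derived sufficient
conditions for the convexity of images under mappings and multifunctions from
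infinitesimal criteria for the convexity of closed sets. The closedness
hypothesis reappears in \cite{Uder17}, where finding conditions that guarantee
it is left as an open question.

The purpose of this paper is to find the weakest hypothesis on the first order
data, $G$ and $A=\der f(x_0)$, under which the conclusion holds. The answer is a
property of $A+G$, here called midpoint openness. In arbitrary Banach spaces it
implies that the images of small balls are both closed and convex. If it fails,
and $G$ does not reduce to a multifunction with one-dimensional range space,
then a single $\Coneone$ mapping with derivative $A$ produces nonconvex images
of arbitrarily small balls. To the author's knowledge, no such characterization
was available, even in finite dimensions.

In the spaces considered in \cite{Uder15} the condition has a geometric
meaning: every hyperplane supporting the graph of $A+G$ above a point near
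$x_0$ must either be steep enough, or touch the graph where it is strongly
curved. Metric regularity accounts for the first possibility only, and so it
is not necessary for the convexity principle. In the regular case, a separate
short argument gives an explicit radius and also removes the closedness
hypothesis from the main theorem of \cite{Uder17}.

Section \ref{Sect:2} introduces midpoint openness, compares it with metric
regularity, and provides one lemma for proving convexity and one for destroying
it. Section \ref{Sect:3} contains the main result, followed by its consequences
and by examples. Section \ref{Sect:4} deals with localized set-valued
optimization problems.

\section{Tools from convex and variational analysis}\label{Sect:2}

\subsection{Balls and smooth mappings}

Throughout, $\X$ and $\Y$ are nonzero real Banach spaces, $\Lin(\X,\Y)$ is the
space of bounded linear operators, $\ball{x}{r}$ is a closed ball and $\B$ is
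the closed unit ball of $\Y$. After a translation, \emph{the reference point is
$x_0=0$}, and $B_r$ stands for the ball $\ball{0}{r}$ of $\X$.

The space $\X$ is of class $\UCtwo$, with constant $c>0$, if its modulus of
convexity satisfies $\delta_\X(t)\ge ct^2$ on $[0,2]$. This means that
\begin{equation}\label{eq:uc}
 \ball{\frac{x_1+x_2}{2}}{\frac{c}{r}\|x_1-x_2\|^2}\subseteq B_r,
 \qquad\forall r>0,\ \forall x_1,x_2\in B_r.
\end{equation}
Necessarily $c\le 1/4$, and in a Hilbert space one can take $c=1/8$. This
property is assumed only where explicitly stated.

Given $A\in\Lin(\X,\Y)$, $L\ge0$ and $R>0$, let $\Pert(A,L,R)$ be the set of
Fr\'echet differentiable mappings $f:\inte B_R\to\Y$ such that $\der f(0)=A$ and
$\der f$ is $L$-Lipschitz. For such an $f$, the mapping $h=f-A$ satisfies
\begin{equation}\label{eq:taylor}
 \|\der h(x)\|\le L\|x\|,\qquad
 \|h(x')-h(x)-\der h(x)(x'-x)\|\le\frac L2\|x'-x\|^2 .
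\end{equation}
The separation theorems and the basic rules of convex subdifferential calculus
are used freely (see \cite{Zali02}).

\subsection{Convex multifunctions and their openness properties}

A multifunction $H:\X\rightrightarrows\Y$ is closed, or convex, if its graph
$\graph H$ is so. In the rest of this section $H$ is closed and convex,
$0\in\dom H$, and
\[
 \Gamma_r=\graph H\cap(B_r\times\Y).
\]
A \emph{chord} of $H$ is a pair of points $z_i=(x_i,y_i)\in\graph H$, $i=1,2$,
with $x_1\ne x_2$. Whenever a chord is under consideration, the notation
\[
 d=\|x_1-x_2\|,\qquad r=\max\{\|x_1\|,\|x_2\|\},\qquad
 \bar z=(\bar x,\bar y)=\frac{z_1+z_2}{2}
\]
is used. Note that $0<d\le2r$.

\begin{definition}\label{def:mid}
Given $m\ge0$, a chord of $H$ is \emph{$m$-open} if
\begin{equation}\label{eq:mopen}
 \ball{\bar y}{md^2}\subseteq\cl H\big(\ball{\bar x}{d^2/r}\cap B_r\big).
\end{equation}
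The modulus $\mop H\in[0,+\infty]$ is the supremum of those $m$ for which there
is $\rho>0$ such that all chords with $r\le\rho$ are $m$-open. If
$\mop H=+\infty$, then $H$ is called \emph{midpoint open} at $0$.
\end{definition}

This is to be compared with the usual openness at a linear rate, in the
following form.

\begin{definition}\label{def:cov}
$H$ \emph{covers on $S\subseteq\X$ at rate $\sigma>0$} if
$\ball{y}{\sigma t}\subseteq\cl H(\ball{x}{t})$ whenever $t>0$,
$\ball{x}{t}\subseteq S$ and $y\in H(x)$.
\end{definition}

\begin{remark}\label{rem:covmid}
Let $\X$ be of class $\UCtwo$ and let $H$ cover on $B_R$ at rate $\sigma$. By
\eqref{eq:uc}, every chord with $r\le R$ is $(c\sigma/r)$-open. Hence $H$ is
midpoint open at $0$.
\end{remark}

The next proposition shows that the hypotheses of \cite{Uder15} imply covering.

\begin{proposition}\label{pro:old}
Let $G:\X\rightrightarrows\Y$ be closed and convex, with $0\in\dom G$. Suppose
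that for every $\eta>0$ one has $G(x)\subseteq G(0)+\eta\B$ for all $x$ near
$0$, and that for some $\kappa,\delta,\zeta>0$
\begin{equation}\label{eq:mr}
 \dist(x,G^{-1}(v))\le\kappa\dist(v,G(x))
 \quad\text{if }x\in B_\delta\text{ and }\dist(v,G(0))\le\zeta .
\end{equation}
If $A\in\Lin(\X,\Y)$ and $\sigma=\kappa^{-1}-\|A\|>0$, then $A+G$ covers on some
ball $B_R$ at rate $\sigma$.
\end{proposition}

\begin{proof}
Take $0<R\le\min\{\delta,\kappa\zeta/2\}$ with
$G(B_R)\subseteq G(0)+(\zeta/2)\B$. Let $\ball{x}{t}\subseteq B_R$ and
$y\in G(x)$. If $\|v-y\|<t/\kappa$, then \eqref{eq:mr} applies and gives
$v\in G(\ball{x}{t})$. So the infimum of any unit functional $p\in\Y^*$ over the
convex set $(A+G)(\ball{x}{t})$ is at most $\pr{p}{Ax+y}+\|A\|t-t/\kappa$. By
separation, the closure of this set contains $\ball{Ax+y}{\sigma t}$.
\end{proof}

\begin{remark}\label{rem:reading}
In \cite{Uder15}, inequality \eqref{eq:mr} is assumed for some constants, and
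${\rm reg}\,G(0)$ is defined as the supremum over $y\in G(0)$ of the regularity
moduli of $G$ at $0$ for $y$. The proof there uses \eqref{eq:mr} for every
$\kappa>{\rm reg}\,G(0)$, with suitable $\delta,\zeta$, and the hypothesis is
understood here in that sense.

This is no restriction when $G$ is upper semicontinuous at $0$ in the
topological sense, because then $\fr G(0)$ is compact. Indeed, suppose that
$y_n\in\fr G(0)$ has no cluster point, and take $v_n\notin G(0)$ with
$v_n-y_n\to0$. By \eqref{eq:mr}, for large $n$ one has $v_n\in G(x_n)$ with
$x_n\to0$, and the open set $\Y\setminus\{v_n:n\ge1\}$ violates upper
semicontinuity. Given $\kappa>{\rm reg}\,G(0)$, a finite covering now yields
$\zeta'>0$ such that the inequality in \eqref{eq:mr} holds for small $x$ and all
$v$ within $\zeta'$ of $\fr G(0)$. Any other $v$ within $\zeta'$ of $G(0)$
satisfies $\ball{v}{\zeta'}\subseteq G(0)$, and then the convexity of $G$ gives
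$\dist(x,G^{-1}(v))\le(\|x\|/\zeta')\dist(v,G(x))$.
\end{remark}

The following lemma is a form of the Lyusternik--Graves--Milyutin theorem (see
\cite{DmMiOs80}). The classical proof is included because of the closure in
Definition \ref{def:cov}.

\begin{lemma}\label{lem:mil}
Let $H$ cover on $S$ at rate $\sigma$ and let $h:S\to\Y$ be $\lambda$-Lipschitz,
with $\lambda<\sigma$. If $\ball{x}{t}\subseteq S$, $y\in H(x)$ and
$\|w-h(x)-y\|<(\sigma-\lambda)t$, then $w\in(h+H)(\ball{x}{t})$.
\end{lemma}

\begin{proof}
Choose $\beta\in(\lambda/\sigma,1)$ with $\|w-h(x)-y\|\le\sigma(1-\beta)t$. Set
$t_k=(1-\beta)\beta^kt$ and $(x^0,y^0)=(x,y)$. Suppose that
$(x^k,y^k)\in\graph H$ satisfies
\[
 \|x^k-x\|\le(1-\beta^k)t,\qquad\|w-h(x^k)-y^k\|\le\sigma t_k .
\]
Covering provides $(x^{k+1},y^{k+1})\in\graph H$ with $\|x^{k+1}-x^k\|\le t_k$
and $\|w-h(x^k)-y^{k+1}\|\le(\sigma\beta-\lambda)t_k$, so both estimates hold
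for $k+1$. Thus $x^k\to\hat x\in\ball{x}{t}$ and $y^k\to w-h(\hat x)$, and the
latter point belongs to $H(\hat x)$.
\end{proof}

One degenerate situation has to be set apart.

\begin{definition}
$H$ is \emph{essentially scalar} if there is a closed subspace $Z\subseteq\Y$
of codimension at most $1$ such that $H(x)+Z=H(x)$ for every $x$.
\end{definition}

This property is unaffected by adding a linear operator to $H$. If it holds,
then $(h+H)(S)$ is convex for every continuous $h$ and every convex $S$. Indeed,
this set is connected and invariant under translations by $Z$, so it is the
preimage of an interval of $\Y/Z$.

\begin{lemma}\label{lem:barrier}
The convex cone $P$ of all $p\in\Y^*$ that are bounded below on $H(B_r)$ does
not depend on $r>0$. It contains two linearly independent elements if and only
if $H$ is not essentially scalar.
\end{lemma}

\begin{proof}
If $y_0\in H(0)$ and $0<r<R$, then
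$y_0+(r/R)(H(B_R)-y_0)\subseteq H(B_r)\subseteq H(B_R)$, which proves the first
assertion. If $H$ is essentially scalar, then $P\subseteq Z^\perp$. Conversely,
let $P\subseteq\R p_0$. The graph of $H$ is an intersection of half-spaces
$\{(x,y):\pr{p}{y}-\pr{u}{x}\ge\alpha\}$, and each $p$ occurring here belongs to
$P$. Hence $Z=\ker p_0$ has the required property.
\end{proof}

\subsection{A criterion for an image to be closed and convex}

A \emph{support element} of a convex set $\Gamma\subseteq\X\times\Y$ is a triple
$(z,u,p)$, with $z=(x,y)\in\Gamma$, $u\in\X^*$, $p\in\Y^*$ and $\|p\|=1$, such
that
\begin{equation}\label{eq:E}
 E(z'):=\pr{p}{y'-y}-\pr{u}{x'-x}\ge0,\qquad\forall z'=(x',y')\in\Gamma .
\end{equation}
Here $\|u\|$ is the slope of the supporting hyperplane, and $E(z')$ is the
height of $z'$ above it.

The next lemma takes the place of metric regularity in the proof of
sufficiency. Deriving convexity from conditions on normal vectors is in the
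spirit of \cite{Ledy19}. Here the normals are those of $\Gamma$, so the image
need not be known to be closed.

\begin{lemma}\label{lem:crit}
Let $\Gamma\subseteq\X\times\Y$ be nonempty, closed and convex. Let $h$ be a
$\Y$-valued mapping with a bounded Fr\'echet derivative on an open set
containing the projection of $\Gamma$ on $\X$, and put $T(x,y)=h(x)+y$. Suppose
that there are $\mu>0$ and $K\ge0$ such that
\begin{equation}\label{eq:crit}
 \pr{p}{T(z')-T(z)}\ge\mu\|x'-x\|^2-K\|u+\der h(x)^*p\|
\end{equation}
for all support elements $(z,u,p)$ of $\Gamma$ and all $z'\in\Gamma$. Then
$T(\Gamma)$ is closed and convex, and
\begin{equation}\label{eq:critball}
 \ball{\frac{T(z')+T(z'')}{2}}{\frac\mu4\|x'-x''\|^2}\subseteq T(\Gamma),
 \qquad\forall z',z''\in\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Equip $\X\times\Y$ with the sum norm. Let $w\notin T(\Gamma)$, and set
$\varphi(z)=\|T(z)-w\|$ and $\Delta=\inf_\Gamma\varphi$. Since $\varphi$ is
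continuous and bounded below on the complete set $\Gamma$, Ekeland's
variational principle \cite{Ekel74} gives points $z_n=(x_n,y_n)\in\Gamma$,
$n\ge2$, such that $\varphi(z_n)\to\Delta$ and $z_n$ minimizes
$\varphi+\frac1n\|\cdot-z_n\|$ over $\Gamma$. The continuous convex function
\[
 z\longmapsto\|T(z_n)-w+\der T(z_n)(z-z_n)\|+\tfrac1n\|z-z_n\|
\]
has the same directional derivatives at $z_n$, so it too is minimized over
$\Gamma$ at $z_n$. As $T(z_n)\ne w$, the convex sum and chain rules yield
$q_n,b_n\in\Y^*$ and $a_n\in\X^*$ with $\|q_n\|=1$,
$\pr{q_n}{T(z_n)-w}=\varphi(z_n)$, $\|a_n\|,\|b_n\|\le1/n$ and
\[
 \pr{q_n+b_n}{y-y_n}+\pr{\der h(x_n)^*q_n+a_n}{x-x_n}\ge0,
 \qquad\forall(x,y)\in\Gamma .
\]
Therefore $(z_n,u_n,p_n)$ is a support element, where
\[
 p_n=\frac{q_n+b_n}{\|q_n+b_n\|},\qquad
 u_n=-\frac{\der h(x_n)^*q_n+a_n}{\|q_n+b_n\|}.
\]
One has $u_n+\der h(x_n)^*p_n\to0$ and $p_n-q_n\to0$, whence
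$\pr{p_n}{T(z_n)-w}\to\Delta$. By \eqref{eq:crit}, there are numbers
$\eta_n\to0$ such that
\begin{equation}\label{eq:sep}
 \pr{p_n}{T(z)-w}\ge\Delta+\mu\|x-x_n\|^2-\eta_n,
 \qquad\forall z=(x,y)\in\Gamma .
\end{equation}

Suppose that $\Delta=0$. Taking $z=z_k$ gives
$\mu\|x_k-x_n\|^2\le\varphi(z_k)+\eta_n$, so $(x_n)$ converges. So does
$y_n=T(z_n)-h(x_n)$, and the limit $z\in\Gamma$ of $(z_n)$ satisfies $T(z)=w$, a
contradiction. Thus $\Delta>0$ for every $w\notin T(\Gamma)$, that is,
$T(\Gamma)$ is closed.

Now average \eqref{eq:sep} over $z=z'$ and $z=z''$, use
$\|x'-x_n\|^2+\|x''-x_n\|^2\ge\frac12\|x'-x''\|^2$, and let $n\to\infty$. This
gives
\[
 \left\|\frac{T(z')+T(z'')}{2}-w\right\|\ge\Delta+\frac\mu4\|x'-x''\|^2 ,
\]
which proves \eqref{eq:critball}. In particular the closed set $T(\Gamma)$ is
midpoint convex, hence convex.
\end{proof}

\subsection{Perturbations that destroy convexity}

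A set is not convex if a supporting hyperplane touches it in two separate
pieces, an observation exploited for quadratic mappings in
\cite{Dyma14,Dyma16}. The next lemma creates an approximate version of this
situation from a single chord that is not $m$-open. The perturbation depends on
three linear functionals only, so no smoothness of the space $\X$ is needed.

Fix once and for all ${\rm C}^\infty$ functions $\theta:\R\to[0,1]$ and
$\tau:\R\to\R$ such that $\theta=0$ on $(-\infty,1]$, $\theta=1$ on
$[2,+\infty)$, $\tau$ has compact support, and $\tau(s)=s$ on $[-1,1]$.

\begin{lemma}\label{lem:split}
There is an absolute constant $C_0$ with the following property. Suppose that
$H$ is not essentially scalar, that $m>0$, and that some chord of $H$ is not
$m$-open. Then there are a unit functional $\ell\in\X^*$ and a ${\rm C}^\infty$
mapping $g:\X\to\Y$ such that, with $r$ associated with that chord:
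\begin{itemize}
\item[(i)] $g(x)=0$ whenever $\ell(x)\le r/8$;
\item[(ii)] $\|\der^jg(x)\|\le C_0mr^{2-j}$ for all $x\in\X$ and $j=0,1,2$;
\item[(iii)] the closure of $(g+H)(B_r)$ is not convex.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a hyperplane of small slope close to the chord.}
The right-hand side of \eqref{eq:mopen} is a nonempty closed convex set that
misses a point of $\ball{\bar y}{md^2}$. By separation, there is a unit
$p\in\Y^*$ such that $\pr{p}{y-\bar y}\ge-md^2$ for all $(x,y)\in\Gamma_r$ with
$\|x-\bar x\|\le d^2/r$. For any other $z=(x,y)\in\Gamma_r$, apply this to
$\bar z+s(z-\bar z)$ with $s=d^2/(r\|x-\bar x\|)$. In both cases
\[
 \pr{p}{y-\bar y}+md^2\ge-mr\|x-\bar x\| .
\]
So the convex set $\{(x-\bar x,\pr{p}{y-\bar y}+md^2):(x,y)\in\Gamma_r\}$ misses
the open convex cone $\{(v,s)\in\X\times\R:s<-mr\|v\|\}$. A functional that is
nonnegative on the former and negative on the latter can be normalized to
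$(v,s)\mapsto s-u(v)$, and then $\|u\|\le mr$. Thus
\[
 W(z):=\pr{p}{y-\bar y}-u(x-\bar x)+md^2\ge0,\qquad\forall z\in\Gamma_r .
\]
Since $W(z_1)+W(z_2)=2md^2$, one has $W\le2md^2$ on the segment $[z_1,z_2]$.
Moreover $p\in P$, and by Lemma \ref{lem:barrier} there is $q\in P$ linearly
independent of $p$.

\emph{Step 2: a family of perturbations.}
Assume that $\|x_1\|=r$, and put $z_3=(x_3,y_3)=\frac34z_1+\frac14z_2$. Choose
unit functionals $\ell,\ell'\in\X^*$ with $\ell(x_1)=r$ and
$\ell'(x_1-x_3)=d/4$, and set
\[
 \xi(x)=\frac{32}{d}\,\ell'\Big(x-\frac{x_1+x_3}{2}\Big).
\]
Then $\ell(x_3)\ge r/2$, $\xi(x_1)=4$ and $\xi(x_3)=-4$. Define real functions
on $\X$ by
\begin{gather*}
 a=\theta(4\ell/r),\qquad b=\theta(\xi/2)+\theta(-\xi/2),\qquad
 \omega=\theta(8\ell/r)\,\theta(\xi),\\
 \gamma=-mr^2a\,\big[1+\tau\big(u/(mr^2)\big)\big]-8md^2ab .
\end{gather*}
The functions $a,b,\omega$ take values in $[0,1]$. Fix $e\in\Y$ with
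$\pr{p}{e}=1$ and $\|e\|\le2$. For $w\in\Y$ with $\|w\|<3md^2$, put
\[
 g_w(x)=\gamma(x)e+\omega(x)w .
\]
Every $g_w$ satisfies (i). The first term of $\gamma$ is $mr^2$ times a fixed
function of functionals of norm at most $4/r$. The functions $ab$ and $\omega$
are fixed functions of affine functions with Lipschitz constant at most $32/d$,
and they enter $g_w$ with coefficients of norm at most $16md^2$. All these fixed
functions are bounded, together with their first two derivatives. As $d\le2r$,
(ii) follows, with $C_0$ depending on $\theta$ and $\tau$ only.

Let $U_\pm=\{x:\ell(x)\ge r/4,\ \pm\xi(x)\ge2\}$ and
$U_0=\X\setminus(U_+\cup U_-)$. Then $x_1\in U_+$, $x_3\in U_-$ and $0\in U_0$.
Also $\omega=1$ on $U_+$, $\omega=0$ on $U_-$ and $ab=0$ on $U_0$. Since
$|u|\le mr^2$ on $B_r$, there is a constant $\alpha$ such that, for
$z=(x,y)\in\Gamma_r$,
\[
 \pr{p}{\gamma(x)e+y}=\alpha+W(z)+\chi(x),\qquad
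 \chi:=(1-a)(mr^2+u)+8md^2(1-ab).
\]
The function $\chi$ is nonnegative on $B_r$, vanishes at $x_1$ and $x_3$, and is
at least $8md^2$ on $B_r\cap U_0$. For $\iota\in\{+,-,0\}$ and $s\ge0$, set
\[
 K_\iota=\{\gamma(x)e+y:(x,y)\in\Gamma_r,\ x\in U_\iota\},\qquad
 p_s=p+sq,\qquad\beta_\iota(s)=\inf_{K_\iota}p_s .
\]
The properties of $W$ and $\chi$ give
\begin{equation}\label{eq:levels}
 \alpha\le\beta_\pm(0)\le\alpha+2md^2,\qquad\beta_0(0)\ge\alpha+8md^2 .
\end{equation}

\emph{Step 3: the choice of $w$.}
Both $p$ and $q$ are bounded below on each $K_\iota$, so $\beta_\iota$ is finite
and concave on $[0,+\infty)$. It is continuous at $0$, because it is upper
semicontinuous and $\beta_\iota(s)\ge\beta_\iota(0)+s\inf_{K_\iota}q$. By
\eqref{eq:levels}, one can fix a small $s>0$ at which $\beta_+$ and $\beta_-$
are both differentiable and
\begin{equation}\label{eq:gap}
 |\beta_+(s)-\beta_-(s)|<3md^2\|p_s\|<\beta_0(s)-\beta_-(s).
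\end{equation}
If $(v_n)$ is a minimizing sequence for $p_s$ on $K_\pm$, then
$\pr{q}{v_n}\to\beta'_\pm(s)$. To see this, let $n\to\infty$ in
$\beta_\pm(s+t)\le\pr{p_s}{v_n}+t\pr{q}{v_n}$, and then let $t\to0$ from either
side.

By \eqref{eq:gap}, the hyperplane $\{w:\pr{p_s}{w}=\beta_-(s)-\beta_+(s)\}$ meets
the open ball $\{\|w\|<3md^2\}$. As $q$ is not a multiple of $p_s$, a point $w$
of the intersection can be chosen so that the numbers
\[
 k_-=\beta'_-(s),\qquad k_+=\beta'_+(s)+\pr{q}{w}
\]
are distinct. Take $g=g_w$. The set $M=(g+H)(B_r)$ is the union of $K_-$, of
$K_++w$ and of a subset of $K_0+[0,1]w$. The infimum of $p_s$ equals
$\beta_-(s)$ on each of the first two pieces, and by \eqref{eq:gap} it is
strictly larger on the third. Hence every minimizing sequence for $p_s$ on $M$
has a subsequence along which $q$ tends to $k_-$ or to $k_+$. By approximation,
the same holds on $\cl M$.

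If $\cl M$ were convex, the midpoints of a minimizing sequence in $K_-$ and of
one in $K_++w$ would form a minimizing sequence in $\cl M$ along which $q$ tends
to $(k_-+k_+)/2$. This contradiction proves (iii).
\end{proof}

\section{The main result}\label{Sect:3}

By analogy with the radius of metric regularity of \cite{DoLeRo03}, define
$\rad(G,A)$ as the infimum of those $L\ge0$ for which there exist $R>0$ and
$f\in\Pert(A,L,R)$ such that $(f+G)(B_\epsilon)$ is nonconvex for arbitrarily
small $\epsilon>0$. As usual, $\inf\varnothing=+\infty$.

\begin{theorem}\label{thm:main}
Let $G:\X\rightrightarrows\Y$ be a closed convex multifunction between real
Banach spaces, with $0\in\dom G$. Let $A\in\Lin(\X,\Y)$ and $H=A+G$. If $G$ is
not essentially scalar, the following assertions are equivalent:
\begin{itemize}
\item[(a)] $H$ is midpoint open at $0$.
\item[(b)] For all $L\ge0$ and $R>0$ there is $\epsilon_0\in(0,R)$ such that,
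for every $f\in\Pert(A,L,R)$ and $\epsilon\in[0,\epsilon_0]$, the image of
$B_\epsilon$ under $F=f+G$ is closed and convex, and
\[
 \ball{\frac{w_1+w_2}{2}}{\|x_1-x_2\|^2}\subseteq F(B_\epsilon)
 \quad\text{whenever }x_i\in B_\epsilon,\ w_i\in F(x_i).
\]
\item[(c)] For every $f:\X\to\Y$ with Lipschitz derivative and $\der f(0)=A$,
the closure of $(f+G)(B_\epsilon)$ is convex for all sufficiently small
$\epsilon>0$.
\end{itemize}
If in addition $\X$ is of class $\UCtwo$, they are also equivalent to:
\begin{itemize}
\item[(d)] For every $m>0$ there is $\rho>0$ such that
\[
 \frac{\|u\|}{\max\{\|x\|,\|x'\|\}}
 +\frac{\pr{p}{y'-y}-\pr{u}{x'-x}}{\|x'-x\|^2}\ge m
\]
for all support elements $((x,y),u,p)$ of $\graph H$ and all
$(x',y')\in\graph H$ with $x,x'\in B_\rho$ and $x\ne x'$.
\end{itemize}
Moreover, in arbitrary Banach spaces, with $C_0$ as in Lemma \ref{lem:split},
\begin{equation}\label{eq:radius}
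 \tfrac45\mop H\le\rad(G,A)\le2C_0\mop H .
\end{equation}
The implication (a)$\Rightarrow$(b) holds for essentially scalar $G$ as well.
\end{theorem}

\begin{proof}
The sets $\Gamma_\epsilon$ refer to $H$, and $E$ is as in \eqref{eq:E}. The case
$\epsilon=0$ of (b) is trivial.

\emph{Step 1: an estimate that implies convexity.}
Let $f\in\Pert(A,L,R)$ and $0<\epsilon<R$. Put $h=f-A$ and $T(x,y)=h(x)+y$, so
that $F(B_\epsilon)=T(\Gamma_\epsilon)$. Suppose that for some $k,m>0$
\begin{equation}\label{eq:growth}
 E(z')\ge k\Big(m-\frac{\|u\|}{r}\Big)d^2
\end{equation}
for every support element $(z,u,p)$ of $\Gamma_\epsilon$ and every
$z'\in\Gamma_\epsilon$ with $x'\ne x$, where $d$ and $r$ refer to the chord
$(z,z')$. Write $\eta=\|u+\der h(x)^*p\|$. By \eqref{eq:taylor},
$\|u\|\le Lr+\eta$. Since $d\le2\epsilon$ and $d^2/r\le4\epsilon$,
\begin{align*}
 \pr{p}{T(z')-T(z)}&\ge E(z')+\pr{u+\der h(x)^*p}{x'-x}-\frac L2d^2\\
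 &\ge\Big(k(m-L)-\frac L2\Big)d^2-(4k+2)\epsilon\eta .
\end{align*}
If $x'=x$, the left-hand side equals $E(z')\ge0$. Thus \eqref{eq:crit} holds
with
\begin{equation}\label{eq:mu}
 \mu=k(m-L)-L/2 .
\end{equation}
By Lemma \ref{lem:crit}, $F(B_\epsilon)$ is closed and convex if $\mu>0$, and
the inclusion in (b) holds if $\mu\ge4$.

\emph{Step 2: (a) implies (b) and (d); the lower bound in \eqref{eq:radius}.}
Let $0<m<\mop H$, and take $\rho>0$ such that all chords with $r\le\rho$ are
$m$-open. Let $0<\epsilon\le\rho$, let $(z,u,p)$ be a support element of
$\Gamma_\epsilon$, and let $z'\in\Gamma_\epsilon$ with $x'\ne x$. Consider the
chord $(z,z')$. Every $z''=(x'',y'')\in\Gamma_r$ with $\|x''-\bar x\|\le d^2/r$
satisfies
\[
 0\le E(z'')\le\tfrac12E(z')+\pr{p}{y''-\bar y}+\|u\|d^2/r .
\]
By \eqref{eq:mopen}, the infimum of $\pr{p}{y''-\bar y}$ over these points is at
most $-md^2$. So \eqref{eq:growth} holds with $k=2$, and \eqref{eq:mu} becomes
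$\mu=2m-5L/2$. This is positive when $L<4m/5$, which gives the lower bound in
\eqref{eq:radius}.

Under (a), $m$ is arbitrary. Choosing it so that $\mu\ge4$ gives (b), with
$\epsilon_0=\min\{\rho,R/2\}$. Assertion (d) follows from \eqref{eq:growth} and
$E\ge0$, because a support element of $\graph H$ with $x\in B_\rho$ is also one
of $\Gamma_\rho$. Clearly (b) implies (c).

\emph{Step 3: (d) implies (b) if $\X$ is of class $\UCtwo$.}
Let $m,\rho$ be as in (d), let $0<\epsilon\le\rho$, and let $(z,u,p)$ be a
support element of $\Gamma_\epsilon$. The graph of $H$ meets the interior of
$B_\epsilon\times\Y$, so the normal cone to $\Gamma_\epsilon$ is the sum of the
normal cones to these two sets. Hence $u=u_1+u_2$, where $(z,u_1,p)$ is a
support element of $\graph H$ and $u_2$ is normal to $B_\epsilon$ at $x$. For
$z'\in\Gamma_\epsilon$ with $x'\ne x$,
\[
 E(z')=E_1(z')+\pr{u_2}{x-x'},
\]
where $E_1$ corresponds to $(z,u_1,p)$. From (d), $E_1\ge0$ and $2c\le1$, one
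gets
\[
 E_1(z')\ge2c\big(m-\|u_1\|/r\big)d^2 .
\]
If $u_2\ne0$, then $r=\|x\|=\epsilon$, and \eqref{eq:uc} gives
$\pr{u_2}{x-x'}\ge2c\|u_2\|d^2/r$. This is also true if $u_2=0$. Since
$\|u_1\|-\|u_2\|\le\|u\|$, adding the two estimates yields \eqref{eq:growth}
with $k=2c$. For large $m$, Step 1 gives (b).

\emph{Step 4: (c) implies (a); the upper bound in \eqref{eq:radius}.}
Let $\mop H<m<+\infty$. It suffices to construct $h:\X\to\Y$ such that
$\der h(0)=0$, $\der h$ is $2C_0m$-Lipschitz, and $(h+H)(B_{r_n})$ has nonconvex
closure along a sequence $r_n\to0$. One then takes $f=A+h$.

There are chords with arbitrarily small $r$ that are not $m$-open. A sequence
of them will be chosen inductively. Denote by $r_n,\ell_n,g_n$ the objects
associated with the $n$-th chord by Lemma \ref{lem:split}. The set
$M_n=(g_n+H)(B_{r_n})$ has nonconvex closure, so for some $\eta_n>0$ it contains
two points whose midpoint is at distance more than $2\eta_n$ from $M_n$.
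Consequently, every set within Hausdorff distance $\eta_n$ of $M_n$ has
nonconvex closure.

Once the first $n-1$ chords are chosen, put
\[
 \psi_n=\prod_{k<n}\big(1-\theta(32\ell_k/r_k)\big),\qquad\psi_1=1 .
\]
This function takes values in $[0,1]$, has bounded first and second
derivatives, and does not depend on the $n$-th chord. By Lemma
\ref{lem:split}(ii), $g_n$ and $\der g_n$ are uniformly small when $r_n$ is
small, while $\|\der^2g_n\|\le C_0m$. So the $n$-th chord can be chosen, with
$r_n\le r_{n-1}/32$ if $n>1$, in such a way that $h_n=\psi_ng_n$ satisfies on
$\X$
\[
 \|h_n\|\le2^{-n}\min\{1,\eta_1,\dots,\eta_{n-1}\},\qquad
 \|\der h_n\|\le2^{-n},\qquad\|\der^2h_n\|\le2C_0m .
\]
For $k<n$, the support of $h_k$ lies in $\{\ell_k\ge r_k/8\}$ and that of $h_n$
lies in $\{\ell_k\le r_k/16\}$. The supports are thus pairwise disjoint, and
every partial sum of $h=\sum_nh_n$ has a $2C_0m$-Lipschitz derivative. The
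series converges uniformly together with its first derivatives. Therefore
$\der h$ is $2C_0m$-Lipschitz and $\der h(0)=0$.

On $B_{r_n}$ one has $\ell_k\le r_k/32$ for all $k<n$, so $\psi_n=1$ and
$h_1=\dots=h_{n-1}=0$ there. Hence
$\|h-g_n\|\le\sum_{k>n}2^{-k}\eta_n\le\eta_n$ on $B_{r_n}$. It follows that
$(h+H)(B_{r_n})$ is within Hausdorff distance $\eta_n$ of $M_n$, and its closure
is not convex.
\end{proof}

\begin{remark}
$(r_1)$ Under hypotheses (i)--(v) of \cite[Theorem 3.1]{Uder15}, Proposition
\ref{pro:old} and Remarks \ref{rem:covmid} and \ref{rem:reading} show that
$\der f(0)+G$ is midpoint open. So that theorem follows from
(a)$\Rightarrow$(b), and its hypothesis (vi), the closedness of the images,
becomes part of the conclusion.

$(r_2)$ Necessity refers to the whole class of perturbations with derivative
$A$. A particular $f$, such as $f=A$, may give convex images although (a) fails.
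What the theorem excludes is a weaker sufficient condition depending on $G$ and
$\der f(0)$ alone. The constants in \eqref{eq:radius} are not claimed to be
optimal.
\end{remark}

When $H$ covers, a direct argument gives better constants and applies to sets
other than balls. Its first half is Polyak's midpoint argument, in the
quantitative form used for single-valued mappings in \cite{BBPP12,Uder17}. The
second half shows that the same estimate forces closedness.

\begin{proposition}\label{pro:sets}
Let $S\subseteq\X$ be closed and convex, and suppose that, for some $c_S>0$,
\[
 \ball{\frac{x_1+x_2}{2}}{c_S\|x_1-x_2\|^2}\subseteq S,
 \qquad\forall x_1,x_2\in S .
\]
Let $H$ be a closed convex multifunction covering on $S$ at rate $\sigma$. Let
$h$ be differentiable near $S$, with $\der h$ bounded by $\lambda$ and
$L$-Lipschitz on $S$. If $L<8c_S(\sigma-\lambda)$, then $(h+H)(S)$ is closed and
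convex.
\end{proposition}

\begin{proof}
Put $F=h+H$ and $\mu=c_S(\sigma-\lambda)-L/8>0$. Let $w_i=h(x_i)+y_i$, with
$x_i\in S$ and $y_i\in H(x_i)$, $i=1,2$. Denote midpoints by bars and let
$d=\|x_1-x_2\|$. Then $\bar y\in H(\bar x)$, and Taylor's formula at $\bar x$
gives $\|\bar w-h(\bar x)-\bar y\|\le Ld^2/8$. By Lemma \ref{lem:mil} with
$t=c_Sd^2$ (its proof does not use $0\in\dom H$),
\begin{equation}\label{eq:inner}
 \|w-\bar w\|<\mu d^2\quad\Longrightarrow\quad w\in F(S).
\end{equation}
In particular $\bar w\in F(S)$, which is also clear if $d=0$.

It remains to prove closedness. Let $w_n\in F(x_n)$, with $x_n\in S$ and
$w_n\to w$. If $(x_n)$ is a Cauchy sequence, then $w\in F(\lim x_n)$. Otherwise,
there are $\eta>0$ and arbitrarily large $n,k$ with $\|x_n-x_k\|\ge\eta$. For
large such indices $\|w-(w_n+w_k)/2\|<\mu\eta^2$, and \eqref{eq:inner} gives
$w\in F(S)$.
\end{proof}

\begin{remark}
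Theorem 3.2 of \cite{Uder17} concerns a mapping $f\in\Pert(A,L,R)$ with $A$
onto, and sets $S\subseteq B_\rho$ as above, with $\rho$ small. It assumes that
$\kappa L<8c_S$, where $\kappa$ is the regularity modulus of $A$, and that $f(S)$
is closed. Proposition \ref{pro:sets}, with $H=A$, $h=f-A$, $\sigma=1/\kappa$
and $\lambda=L\rho$, shows that the latter assumption holds automatically for
small $\rho$. This answers the question raised there after Corollary 3.3. For
balls and single-valued mappings, closedness is stated in
\cite[Lemma 2.10]{Uder13}.
\end{remark}

\begin{corollary}\label{cor:radius}
Let $\X$ be of class $\UCtwo$ with constant $c$, let $G$ be closed and convex,
and let $f\in\Pert(A,L,R)$ with $L>0$. If $A+G$ covers on $B_R$ at rate
$\sigma$, then $(f+G)(B_\epsilon)$ is closed and convex whenever
\[
 0<\epsilon<\min\left\{R,\ \frac{8c}{1+8c}\cdot\frac\sigma L\right\}.
\]
\end{corollary}

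\begin{proof}
Apply Proposition \ref{pro:sets} with $S=B_\epsilon$, $c_S=c/\epsilon$,
$H=A+G$, $h=f-A$ and $\lambda=L\epsilon$.
\end{proof}

In Hilbert spaces the second bound is $\sigma/(2L)$, the one found in
\cite{Poly01} for single-valued mappings. It cannot be increased. In the
Euclidean plane, take $G\equiv\{0\}$ and
$f(s,t)=(\sigma s-\frac L2(s^2-t^2),\sigma t)$. For $\epsilon>\sigma/(2L)$, the
first component of $f$ attains its maximum over $B_\epsilon$ exactly at the two
boundary points with $s=\sigma/(2L)$. Their images are distinct, so
$f(B_\epsilon)$ is not convex.

For convex processes, that is, multifunctions whose graph is a convex cone, the
main result becomes an alternative.

\begin{corollary}\label{cor:process}
Let $\X$ be of class $\UCtwo$, let $G$ be a closed convex process that is not
essentially scalar, let $A\in\Lin(\X,\Y)$ and $H=A+G$. Assertions (a)--(d) hold
if and only if either $H(\X)=\Y$, or there is $\sigma>0$ such that
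\begin{equation}\label{eq:shrink}
 H(x)+\sigma\|x\|\B\subseteq H(0),\qquad\forall x\in\X .
\end{equation}
\end{corollary}

\begin{proof}
A closed convex process that is onto satisfies $\sigma\B\subseteq H(B_1)$ for
some $\sigma>0$, by Robinson's open mapping theorem \cite{Robi72}. Since
$H(x)+H(x')\subseteq H(x+x')$, it covers on $\X$, and Remark \ref{rem:covmid}
gives (a). If \eqref{eq:shrink} holds and $f$ is as in (c), then
$\|f(x)-f(0)-Ax\|\le\sigma\|x\|$ near $0$. So $(f+G)(B_\epsilon)=f(0)+H(0)$ for
small $\epsilon$, and (c) holds.

Conversely, assume (a). If $\dom H=\{0\}$, then \eqref{eq:shrink} is trivial.
Otherwise, define on the cone $P$ of Lemma \ref{lem:barrier} the finite function
\[
 \nu(p)=\inf\{\pr{p}{y}:\|x\|=1,\ y\in H(x)\}.
\]
Every $p\in P$ is nonnegative on the cone $H(0)$, so its infimum over $H(B_r)$
is $r\min\{0,\nu(p)\}$. Fix $r>0$ such that all chords in $\Gamma_r$ are
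$1$-open. For $\|x\|=1$ and $y\in H(x)$, the chord with endpoints $(0,0)$ and
$(rx,ry)$ gives
\[
 \tfrac r2\pr{p}{y}-r^2\|p\|\ge r\min\{0,\nu(p)\}.
\]
Taking the infimum over $(x,y)$ yields $|\nu(p)|\ge2r\|p\|$ on $P$.

Being finite, concave and upper semicontinuous, $\nu$ is continuous on every
segment in $P$. As $P$ is not contained in a line, any two of its nonzero
elements are joined by at most two segments in $P\setminus\{0\}$. So $\nu$ has
constant sign on $P\setminus\{0\}$.

If the sign is negative, every $p\in\Y^*$ has infimum at most $-2r\|p\|$ on
$H(B_1)$, whence $2r\B\subseteq\cl H(B_1)$. Then $H$ covers on $\X$, and it is
onto by Lemma \ref{lem:mil} with $h=0$. If the sign is positive, let $y\in H(x)$
and $\|v\|\le2r\|x\|$. Then $\pr{p}{y+v}\ge0$ for all $p\in P$. The graph of $H$
is an intersection of half-spaces $\{(x',y'):\pr{p}{y'}\ge\pr{u}{x'}\}$ with
$p\in P$, so it contains $(0,y+v)$. This is \eqref{eq:shrink}.
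\end{proof}

For instance, let $G\equiv K$, where $K$ is a closed convex cone containing no
closed hyperplane. Then \eqref{eq:shrink} is impossible, since applying it to
$x$ and $-x$ would give $K=\Y$. So the convexity principle holds exactly when
$A(\X)+K=\Y$. For $K=\{0\}$ and $\dim\Y\ge2$, this is Polyak's principle together
with the necessity of its surjectivity assumption.

The following example shows that midpoint openness is strictly weaker than
metric regularity, and that both terms in (d) matter.

\begin{example}\label{ex:alpha}
Let $\X$ be a Hilbert space, let $\Lambda$ be a bounded linear operator from
$\X$ onto a Banach space $Z\ne\{0\}$, and let $\Y=Z\times\R$ with the maximum
norm. Take $A=0$ and, for $\alpha\ge1$,
\[
 G(x)=\{\Lambda x\}\times[\,\|x\|^\alpha,+\infty).
\]
This $G$ is not essentially scalar. It is not metrically regular at $0$ for $0$,
because $0\notin\inte G(\X)$. Nevertheless, \emph{(a)--(d) hold if and only if
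$1<\alpha<2$.}

Let $1<\alpha<2$, and take $\sigma>0$ with $\|\Lambda^*p_1\|\ge\sigma\|p_1\|$ on
$Z^*$. A support element has $p=(p_1,p_2)$ with $p_2\ge0$ and $\|p_1\|+p_2=1$,
and $u=\Lambda^*p_1+p_2\alpha\|x\|^{\alpha-2}x$, the last term being $0$ at
$x=0$. The function $\|\cdot\|^\alpha$ is ${\rm C}^1$, and its Hessian is at
least $\alpha(\alpha-1)r^{\alpha-2}$ on $B_r\setminus\{0\}$. So if $p_2\ge1/2$,
the second term in (d) is at least $\alpha(\alpha-1)r^{\alpha-2}/4$. If
$p_2<1/2$, the first term is at least $(\sigma/2-\alpha r^{\alpha-1})/r$. Both
bounds tend to $+\infty$ as $r\to0$.

For $\alpha\ge2$, the support element with $z=0$, $u=0$, $p=(0,1)$ violates (d).
For $\alpha=1$, $G$ is a convex process satisfying neither alternative of
Corollary \ref{cor:process}.
\end{example}

Upper semicontinuity is not necessary either. However, unlike the closedness
hypothesis, it cannot simply be deleted from \cite[Theorem 3.1]{Uder15}.

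\begin{example}
Let $\X=\R$, let $\Y=l^2$ with unit vectors $e_n$, let $A=0$, and put
\begin{align*}
 G_1(x)&=\{y:\ y_n\le n+nx\ \ \forall n\ge1\},\\
 G_2(x)&=\{y:\ y_n\le n+\min\{nx,1\}\ \ \forall n\ge1\}.
\end{align*}
Both multifunctions are closed and convex, with domain containing $[-1,1]$.
Neither is essentially scalar, because $-e_1,-e_2\in P$.

Since $G_1(x)+t\B\subseteq G_1(x+t)$ for $t>0$, $G_1$ covers on $\R$ and
satisfies (a). It is not upper semicontinuous at $0$: for $x>0$, the point
$(n+nx)e_n\in G_1(x)$ is at distance $nx$ from $G_1(0)$.

The multifunction $G_2$ satisfies \eqref{eq:mr} with $\kappa=\delta=\zeta=1$.
Indeed, for $v$ within distance $1$ of $G_2(0)$,
\[
 \dist(x,G_2^{-1}(v))=\sup_n\frac{\max\{0,v_n-n-nx\}}{n}\le\dist(v,G_2(x)).
\]
The sets $(f+G_2)(B_\epsilon)$ are closed for every continuous $f$, since
$B_\epsilon$ is compact. But $G_2(\R)\subseteq\{y:y_n\le n+1\}$, so the chord
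with endpoints $(1/n,(n+1)e_n)$ and $(2/n,(n+1)e_n)$ is not $m$-open for any
$m>0$. Thus $\mop G_2=0$. By Theorem \ref{thm:main}, some $\Coneone$ mapping $f$
with $\der f(0)=0$ gives nonconvex images of arbitrarily small balls.
\end{example}

\section{An application to set-valued optimization}\label{Sect:4}

Let $C\ne\{0\}$ be a closed convex pointed cone in $\Y$, and let $C^+$ be the
cone of functionals that are nonnegative on $C$. For $F=f+G$, consider the
localized problem
\[
 {\rm minimize}_C\ F(x)\quad\text{subject to }x\in B_\epsilon .
\]
A pair $(\hat x,\hat w)$, with $\hat x\in B_\epsilon$ and $\hat w\in F(\hat x)$,
is \emph{$C$-efficient} if $(\hat w-C)\cap F(B_\epsilon)=\{\hat w\}$.

Existence and scalarization of efficient pairs were obtained in
\cite[Section 4]{Uder15} under the hypotheses of the convexity principle proved
there. The separation and compactness arguments of that paper now work under
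midpoint openness. In addition, the first order condition for the scalarized
problem implies global minimality on the ball, with quadratic growth.

\begin{proposition}
Let $G$ be closed and convex, with $0\in\dom G\ne\{0\}$, let $f\in\Pert(A,L,R)$,
and suppose that $A+G$ is midpoint open at $0$. Then there is $\epsilon_0>0$
such that the following holds for $0<\epsilon\le\epsilon_0$,
$\hat x\in B_\epsilon$, $\hat y\in G(\hat x)$ and $\hat w=f(\hat x)+\hat y$.
\begin{itemize}
\item[(i)] For a unit functional $p\in\Y^*$, the conditions
\begin{alignat}{2}
 \pr{p}{\der f(\hat x)(x-\hat x)+y-\hat y}&\ge0,
   &\quad&\forall x\in B_\epsilon,\ \forall y\in G(x),\label{eq:first}\\
 \pr{p}{w-\hat w}&\ge\|x-\hat x\|^2,
   &&\forall x\in B_\epsilon,\ \forall w\in F(x),\label{eq:global}
\end{alignat}
are equivalent.
\item[(ii)] If $(\hat x,\hat w)$ is $C$-efficient, they hold for some unit
$p\in C^+$. If they hold for some $p$ that is positive on $C\setminus\{0\}$, then
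$(\hat x,\hat w)$ is $C$-efficient.
\item[(iii)] If $\Y$ is reflexive and $G(B_\epsilon)$ is bounded, a
$C$-efficient pair exists.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\epsilon_0$ as in Step 2 of the proof of Theorem \ref{thm:main}, so that
\eqref{eq:crit} holds on $\Gamma_\epsilon$ with $h=f-A$ and $\mu\ge4$.

(i) Condition \eqref{eq:first} says that
$((\hat x,A\hat x+\hat y),-\der h(\hat x)^*p,p)$ is a support element of
$\Gamma_\epsilon$. For this element the last term of \eqref{eq:crit} vanishes,
and \eqref{eq:global} follows. Conversely, if $\hat w$ minimizes $p$ over
$F(B_\epsilon)$, differentiation along segments of $\graph G$ gives
\eqref{eq:first}.

(ii) The set $\dom G\cap B_\epsilon$ contains two distinct points, so by (b) the
convex set $F(B_\epsilon)$ has nonempty interior. If $(\hat x,\hat w)$ is
efficient, then $\hat w$ is not an interior point, because $C\ne\{0\}$. Hence
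$\hat w-C$ misses the interior. Separation gives a unit $p$ with
$\pr{p}{w}\ge\pr{p}{\hat w-v}$ for all $w\in F(B_\epsilon)$ and $v\in C$. So
$p\in C^+$ and $\hat w$ minimizes $p$ over $F(B_\epsilon)$, which yields
\eqref{eq:first}. The second assertion is immediate from \eqref{eq:global}.

(iii) The set $F(B_\epsilon)$ is nonempty, bounded, closed and convex, hence
weakly compact. So are its sections $(w-C)\cap F(B_\epsilon)$. Every chain in
$F(B_\epsilon)$ for the order induced by $C$ therefore has a lower bound, and
Zorn's lemma provides a minimal element.
\end{proof}

\begin{remark}
By \eqref{eq:global}, $\hat x$ is the unique minimizer over $B_\epsilon$ of the
Lagrangian $x\mapsto\pr{p}{f(x)}+\inf_{y\in G(x)}\pr{p}{y}$, although this
function need not be convex. In contrast with the metrically regular case,
$\hat x$ may lie in the interior of the ball. This happens in Example
\ref{ex:alpha} with $1<\alpha<2$, $f=0$, $C=\{0\}\times[0,+\infty)$ and
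$\hat x=0$.
\end{remark}

\end{document}
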